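\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\widehat{\boldsymbol{\theta}}_n}
\newcommand{\tbt}{\widetilde{\boldsymbol{\theta}}_n}
\newcommand{\hf}{\widehat{f}_n}
\newcommand{\hI}{\widehat{\boldsymbol{I}}_n}
\newcommand{\df}{\dot{\boldsymbol{f}}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\FF}{\mathfrak{F}}

\title{A Short Proof of Asymptotic Linearity for Debiased Profile M-Estimation}
\author{Claude}
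\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased profile $M$-estimation (DPME), due to Deng, Wang, Gu, Wang and Zeng, corrects a penalized estimator by one Newton step computed from finite differences of a profile objective. We give a short proof of its asymptotic linearity. After multiplication by the numerical Hessian, the estimation error is a linear functional of the profile objective, and Taylor's formula evaluates this functional. The argument needs no Riesz representer, no Donsker class, and no convergence rate for the numerical Hessian. It also isolates a bias term whose negligibility is necessary and sufficient for the conclusion. The nine conditions of the original theorem do not control this term, and a Lasso problem with three parameters shows that the theorem is false in that form. Its authors changed the conditions in December 2026. We prove their revised theorem in full, without its Donsker condition.
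\end{abstract}

\section{Introduction}

Penalization makes high-dimensional regression feasible at the price of a bias that can exceed the standard error. Inference on a low-dimensional parameter therefore calls for a correction. Corrections based on orthogonal scores are well developed for linear and generalized linear models \citep{zhang2014,geer2014,ning2017} and for causal parameters \citep{chern2018}, but the score must usually be derived for the model at hand.

Profiling offers a way around this derivation. A profile likelihood admits a quadratic expansion whose linear term is the efficient score \citep{murphy2000}, and \citet{cheng2007} used such an expansion to analyze Newton steps built from finite differences. \citet{deng2025} proposed a one-step estimator of this kind for penalized $M$-estimation, called DPME. Their main theorem asserts that it is asymptotically linear under nine conditions. The proof approximates the gradient and the Hessian separately, expresses the initial error through a Riesz representer, and matches that expression with the Newton correction. A revision \citep{deng2026} states the same conclusion under different conditions. Most importantly, it requires the excess risk of the constrained fits to be nearly constant in the target parameter.

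We treat both versions by one elementary argument and obtain three results. First, we derive an expansion of the DPME estimator with an explicit bias term, so that the asserted conclusion holds exactly when this term is negligible. Conditions 7--9 of the original version are not used. Second, the revised theorem follows in full, without its condition on four Donsker classes. Third, we give a counterexample to the original theorem. Thus we do not prove that theorem as printed, and no proof of it exists. Our criterion is the weakest hypothesis that repairs it in the setting of Section~\ref{sec:theory}.

Several ingredients come from earlier work. Multiplying a Newton equation by its Hessian is the classical treatment of one-step estimators \citep[Section~5.7]{vaart1998}, and \citet{cheng2007} does this with numerical derivatives. The separation of the excess risk from the empirical fluctuation, the flatness requirement, and the use of profile orthogonality for nonlinear targets are taken from \citet{deng2026}. Our comparison with that revision rests on its main text; we have not consulted the web appendix containing its proof.

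Section~\ref{sec:methods} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:case} gives the counterexample. The proofs for Section~\ref{sec:theory} are in the Supplementary Material at the end of the paper.

\section{Methods}\label{sec:methods}

We observe $n$ independent copies of $\bZ\sim P$, with empirical measure $\Pn$, and write $\Gn=\sqrt n(\Pn-P)$. Let $f_0$ be the unique maximizer of $Pm(\bZ,f)$ over a Hilbert space $\mathcal F$. The target is $\bt_0=\FF(f_0)\in\mathbb R^q$. The dimension $q$ is fixed, while the other objects may change with $n$. Let $\hf$ maximize $\Pn m(\bZ,f)-\lambda_nJ(f)$ for a penalty $J$, and let $\hf(\bt)$ maximize the same criterion subject to $\FF(f)=\bt$. Put
\[
\hbt=\FF(\hf),\qquad A_n(\bt)=\Pn m\{\bZ,\hf(\bt)\}.
\]

For a real function $g$ and the coordinate vectors $\be_1,\dots,\be_q$, define
\[
\{D_hg(\bt)\}_j=\frac{g(\bt+h\be_j)-g(\bt-h\be_j)}{2h},
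\]
and let $D_h^2g(\bt)$ be the matrix whose $k$th column is
\begin{equation}\label{eq:D2}
\frac{D_hg(\bt+h\be_k)-D_hg(\bt-h\be_k)}{2h}.
\end{equation}
Given step sizes $h_{1n},h_{2n}>0$, the DPME estimator is
\begin{equation}\label{eq:dpme}
\tbt=\hbt+\hI^{-1}D_{h_{1n}}A_n(\hbt),\qquad \hI=-D^2_{h_{2n}}A_n(\hbt).
\end{equation}
It requires constrained fits only on the finite grids
\[
\mathcal T_1=\{\hbt\pm h_{1n}\be_j: j\le q\},\qquad
\mathcal T_2=\{\hbt\pm h_{2n}\be_j\pm h_{2n}\be_k: j,k\le q\}.
\]

\section{Theoretical Properties}\label{sec:theory}

Throughout, bounds and neighborhoods are uniform in $n$, and probabilities are outer probabilities where necessary. Like \citet{deng2025,deng2026}, we take differentiation to commute with $P$.

\subsection{Asymptotic Bias}

We begin with the smoothness conditions.

\begin{condition}\label{c1}
Near $f_0$, the functional $\FF$ is continuously Hadamard differentiable.
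\end{condition}

\begin{condition}\label{c2}
Near $f_0$, the function $m(\bZ,\cdot)$ is twice continuously Hadamard differentiable, and $|P\nabla^2m(\bZ,f)[v_1,v_2]|\le C\|v_1\|\|v_2\|$.
\end{condition}

\begin{condition}\label{c3}
For $\bt$ near $\bt_0$, the criterion $Pm(\bZ,f)$ has a unique maximizer $f^*(\bt)$ subject to $\FF(f)=\bt$. Both $f^*(\bt)$ and $M(\bt)=Pm\{\bZ,f^*(\bt)\}$ have bounded derivatives of orders one to four.
\end{condition}

\begin{condition}\label{c4}
With $\df=\partial_{\bt}f^*(\bt_0)\in\mathcal F^q$, the matrix $\bI_0=-P\nabla^2m(\bZ,f_0)[\df,\df]$ has a bounded inverse.
\end{condition}

Since $f^*(\bt_0)=f_0$ is an unconstrained maximizer, $P\nabla m(\bZ,f_0)=0$. The chain rule then gives
\begin{equation}\label{eq:M}
\partial M(\bt_0)=0,\qquad \partial^2M(\bt_0)=-\bI_0,
\end{equation}
where $\partial$ denotes differentiation in $\bt$. Set $\bh^*=-\bI_0^{-1}\df$. The conclusion of Theorem~1 in both versions, described there as regularity and asymptotic linearity, is the expansion
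\begin{equation}\label{eq:goal}
\sqrt n(\tbt-\bt_0)=-\Gn\nabla m(\bZ,f_0)[\bh^*]+o_p(1).
\end{equation}
Those papers introduce $\bh^*$ through a Riesz equation. The second assertion of the next lemma, which is their Lemma~1, confirms that our direction is the same as theirs. We use that assertion for nothing else.

\begin{lemma}\label{lem}
Under Conditions \ref{c1}--\ref{c4}, for $\bt$ near $\bt_0$ and every $v\in\mathcal F$,
\begin{equation}\label{eq:env}
P\nabla m\{\bZ,f^*(\bt)\}[v]=\partial M(\bt)^\top\nabla\FF\{f^*(\bt)\}[v].
\end{equation}
Moreover, $P\nabla^2m(\bZ,f_0)[\bh^*,v]=\nabla\FF(f_0)[v]$.
\end{lemma}

Supplementary Material A contains the proof. To identify the bias, define the linear functional
\[
T_ng=D_{h_{1n}}g(\hbt)-D^2_{h_{2n}}g(\hbt)\,(\hbt-\bt_0).
\]
Rearranging \eqref{eq:dpme} gives the exact identity
\begin{equation}\label{eq:key}
\hI(\tbt-\bt_0)=T_nA_n.
\end{equation}
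If $g$ is quadratic, then $T_ng=\partial g(\bt_0)$, whatever the initial estimator and the step sizes. Thus $T_n$ is a rule for numerical differentiation at the true parameter. We will show that the only part of $A_n$ on which this rule can fail is the excess risk of the constrained fit,
\[
R_n(\bt)=M(\bt)-Pm\{\bZ,\hf(\bt)\}.
\]

\subsection{Asymptotic Linearity}

Write
\[
\epsilon_n(\bt)=\hf(\bt)-f^*(\bt),\qquad
\delta_n=\|\hbt-\bt_0\|+\max_{\bt\in\mathcal T_1\cup\mathcal T_2}\|\epsilon_n(\bt)\|.
\]
Call a random function $W_n$ \emph{flat} if the first differences used by the algorithm are negligible:
\[
D_{h_{1n}}W_n(\hbt)=o_p(n^{-1/2}),\qquad
D_{h_{2n}}W_n(\hbt\pm h_{2n}\be_k)=o_p(n^{-1/2})\quad(k\le q).
\]
In particular, $W_n$ is flat if it is $o_p(n^{-1/2}h_{in})$ on $\mathcal T_i$ for $i=1,2$.

\begin{condition}\label{c5}
The step sizes satisfy $h_{1n}=o_p(n^{-1/4})$, $h_{2n}=o_p(1)$ and $n^{-1/2}=O_p(h_{2n})$. The estimation error satisfies $\delta_n=o_p(h_{1n}\wedge h_{2n})$ and $h_{2n}^2\delta_n=o_p(n^{-1/2})$.
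\end{condition}

\begin{condition}\label{c6}
At least one of the following holds.
\begin{itemize}
\item[(a)] For all random $\bar f_n\in\mathcal F$ and $\bw_n\in\mathcal F^q$ with $\|\bar f_n-f_0\|+\|\bw_n\|=o_p(1)$,
\[
\Gn\nabla m(\bZ,\bar f_n)[\bh^*+\bw_n]=\Gn\nabla m(\bZ,f_0)[\bh^*]+o_p(1).
\]
\item[(b)] Near $\bt_0$, the derivatives of orders one to four of $\bt\mapsto m\{\bZ,f^*(\bt)\}$ have an envelope with bounded second moment, and the function
\[
E_n(\bt)=(\Pn-P)\big[m\{\bZ,\hf(\bt)\}-m\{\bZ,f^*(\bt)\}\big]
\]
is flat.
\end{itemize}
\end{condition}

Alternative (b) covers the revision, as we check below. Alternative (a) is the sequential form of the equicontinuity assumed in Condition~6 of \citet{deng2025}. That version takes $h_{1n}=o_p(n^{-1/4})$ and $h_{2n}=O_p(n^{-1/4})$, both large relative to $\|\hf-f_0\|$.

We have made three points explicit in its setting. First, Condition~\ref{c3} includes the smoothness of $M$, on which its truncation bounds rely. Second, the stated purpose of its lower bound on the step is to make the errors of the constrained fits negligible relative to the step, and we require this directly. Third, we assume $n^{-1/2}=O_p(h_{2n})$. For deterministic steps this follows from $\delta_n=o_p(h_{2n})$, unless $\sqrt n\,\delta_n\to_p0$ along a subsequence. All three are hypotheses of the revision, and all three hold in our counterexample when $h_{1n}=2h_{2n}$.

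\begin{theorem}\label{thm}
Under Conditions \ref{c1}--\ref{c6}, $\hI=\bI_0+o_p(1)$ and
\begin{equation}\label{eq:main}
\sqrt n(\tbt-\bt_0)=-\Gn\nabla m(\bZ,f_0)[\bh^*]-\sqrt n\,\hI^{-1}T_nR_n+o_p(1).
\end{equation}
Hence \eqref{eq:goal} holds if and only if $T_nR_n=o_p(n^{-1/2})$. In particular, it holds if $R_n$ is flat.
\end{theorem}

The proof is in Supplementary Material B. The revision imposes flatness on the second-order part of the excess risk,
\[
\mathcal R_n(\bt)=R_n(\bt)+P\nabla m\{\bZ,f^*(\bt)\}[\epsilon_n(\bt)].
\]
Supplementary Material C shows that this suffices.

\begin{corollary}\label{cor}
Assume Conditions \ref{c1}--\ref{c6}, and let $\nabla\FF$ be Lipschitz near $f_0$. Then \eqref{eq:goal} holds if $\mathcal R_n$ is flat. This is the case, for example, when $\delta_n^2=o_p\{n^{-1/2}(h_{1n}\wedge h_{2n})\}$.
\end{corollary}

Corollary~\ref{cor} contains Theorem~1 of \citet{deng2026}, whose second step size is our $2h_{2n}$. Their Conditions 1--4 give ours, together with the Lipschitz property and the envelope in Condition~\ref{c6}(b). Their Conditions 5 and 8(a) give Condition~\ref{c5}, with the errors controlled on a whole ball containing both grids. Their Condition~6 says that the difference quotients of $E_n$ and $\mathcal R_n$ are uniformly $o_p(n^{-1/2})$ over pairs in this ball that are at least $h_{1n}\wedge2h_{2n}$ apart. The pairs in our definition are $2h_{1n}$ or $2h_{2n}$ apart, so both functions are flat. Their remaining Conditions 7 and 8(b) are not needed.

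\section{Case Study: A Lasso Counterexample}\label{sec:case}

Let $Z$ equal $0$ or $2$ with equal probability. For $f=(\theta,\eta,\zeta)\in\mathbb R^3$, take $\FF(f)=\theta$ and
\[
m(Z,f)=-\tfrac12\{(Z-\theta)^2+(1-\theta-\eta)^2+(1+\eta-\zeta)^2\},
\]
with $J(f)=\|f\|_1$ and $\lambda_n=n^{-3/8}$. This is a Lasso problem with a fixed nonsingular design. We have
\[
f_0=(1,0,1),\qquad f^*(\theta)=(\theta,1-\theta,2-\theta),\qquad m\{Z,f^*(\theta)\}=-\tfrac12(Z-\theta)^2,
\]
and $I_0=1$. Thus \eqref{eq:goal} would give $\sqrt n(\widetilde\theta_n-1)\to_d N(0,1)$.

\begin{proposition}\label{prop}
Let $h_{2n}=0.375\,n^{-0.26}$, and let $h_{1n}$ be any positive sequence with $h_{1n}=o(n^{-1/4})$. Then Conditions 1--9 of \citet{deng2025} hold, but $\sqrt n(\widetilde\theta_n-1)\to_p+\infty$.
\end{proposition}

The choice $h_{1n}=2h_{2n}$ is the one used in the simulations of that paper, and it meets all the step-size requirements of its main text. The proposition also covers the choice $h_{1n}=o(n^{-1/2})$ made in its supplement.

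\begin{proof}
Let $\bar Z=\Pn Z$ and $c(\theta)=\min\{(1-\theta)_+,2\lambda_n\}$. For $|\theta-1|\le1/2$ and large $n$, we claim that
\[
\hf(\theta)=f^*(\theta)-\big(0,\;c(\theta),\;c(\theta)+\lambda_n\big).
\]
At this point the gradient of $\Pn m$ is $(\bar Z-\theta+c(\theta),\;c(\theta)-\lambda_n,\;\lambda_n)$, and $\zeta>0$. The middle entry equals $-\lambda_n$ if $\eta<0$, equals $\lambda_n$ if $\eta>0$, and lies between these values if $\eta=0$. These are the subgradient conditions in $(\eta,\zeta)$, so strict concavity proves the claim. Now put
\[
t_n=(\lambda_n+1-\bar Z)/2=\lambda_n\{1/2+o_p(1)\}.
\]
With probability tending to one, $c(1-t_n)=t_n$, and then the first entry of the gradient equals $\lambda_n$ at $\theta=1-t_n>0$. Hence $\widehat\theta_n=1-t_n$. It follows that $\|\hf-f_0\|$ and $\delta_n$ are $O_p(\lambda_n)$. Also,
\[
A_n(\theta)=-\tfrac12\Pn(Z-\theta)^2-R_n(\theta),\qquad R_n(\theta)=\tfrac12\{c(\theta)^2+\lambda_n^2\},
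\]
and, uniformly near $\theta=1$,
\begin{equation}\label{eq:exH}
D^2_{h_{2n}}R_n(\theta)=O(\lambda_n^2/h_{2n}^2)=O(n^{-0.23}).
\end{equation}

We check the nine conditions in the numbering of \citet{deng2025}. The smoothness and invertibility Conditions 1--4 hold because $\FF$ is linear, $m$ is quadratic, $f^*$ is affine and $I_0=1$. Condition~5 asks for $\|\epsilon_n(\theta)\|=o_p(n^{-1/4})$, and here $\|\epsilon_n(\theta)\|\le4\lambda_n$ uniformly. The equicontinuity Condition~6 holds because $\Gn\nabla m(Z,f)[v]=v_1\Gn Z$ for all $f$. Condition~7 bounds $(\Pn-P)\nabla^2m$, which is zero. Condition~8 asks that the derivatives $Z-\theta$ and $-1$ of $m\{Z,f^*(\theta)\}$ form Donsker classes, as they do. Condition~9 asks that $D_{h_{1n}}m\{Z,f^*(\theta)\}$ and $D^2_{h_{2n}}m\{Z,\hf(\theta)\}$ converge in $L_2(P)$ to these derivatives. The first is exact, and the error in the second is $O(n^{-0.23})$ by \eqref{eq:exH}.

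Finally, $T_n$ is exact on quadratics and $t_nn^{-0.23}=o_p(n^{-1/2})$. So \eqref{eq:key} and \eqref{eq:exH} give
\[
\{1+o_p(1)\}(\widetilde\theta_n-1)=\bar Z-1-D_{h_{1n}}R_n(\widehat\theta_n)+o_p(n^{-1/2}).
\]
Since $c$ is nonnegative and nonincreasing,
\[
-D_{h_{1n}}R_n(\widehat\theta_n)\ge\frac{t_n^2-(t_n-h_{1n})_+^2}{4h_{1n}}\ge\frac14\min\Big(\frac{t_n^2}{h_{1n}},\,t_n\Big).
\]
After multiplication by $\sqrt n$, the two terms in the minimum have exact orders $n^{-1/4}/h_{1n}$ and $n^{1/8}$. Both diverge, whereas $\sqrt n(\bar Z-1)=O_p(1)$.
\end{proof}

\section{Discussion}

The proof is short because the gradient and the Hessian enter \eqref{eq:key} together. The initial error cancels inside $T_n$ before any matrix is inverted, so it never has to be represented in $\mathcal F$. The penalty plays no part, and Theorem~\ref{thm} applies to any initial and constrained estimators that satisfy its conditions.

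The requirement $T_nR_n=o_p(n^{-1/2})$ is a finite-difference counterpart of the no-bias condition for profile likelihood \citep{murphy2000}. An error of order $o_p(n^{-1/4})$ has a negligible square, but the algorithm divides differences of such squares by a small step. This quadratic term is missing from the expansion of the numerical gradient in Supplementary Material B of \citet{deng2025}. \citet[Remark~1]{deng2026} observe that bounding it by its size, as in the last sentence of Corollary~\ref{cor}, calls for the rate $o_p(n^{-3/8})$. Proposition~\ref{prop} shows that the conclusion itself can fail at the rate $n^{-3/8}$.

\begin{thebibliography}{9}

\bibitem[Cheng(2007)]{cheng2007}
Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.

\bibitem[Chernozhukov et~al.(2018)]{chern2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

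\bibitem[Deng et~al.(2025)]{deng2025}
Deng, Y., Wang, Y., Gu, Y., Wang, Y. and Zeng, D. (2025). Debiased inference for high-dimensional regression models based on profile M-estimation. arXiv:2512.12003, version with Conditions 1--9.

\bibitem[Deng et~al.(2026)]{deng2026}
Deng, Y., Wang, Y., Gu, Y., Wang, Y. and Zeng, D. (2026). Debiased inference for high-dimensional regression models based on profile M-estimation. arXiv:2512.12003, revision dated December 3, 2026.

\bibitem[Murphy and van der Vaart(2000)]{murphy2000}
Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{Journal of the American Statistical Association} 95, 449--465.

\bibitem[Ning and Liu(2017)]{ning2017}
Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Annals of Statistics} 45, 158--195.

\bibitem[van de Geer et~al.(2014)]{geer2014}
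van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42, 1166--1202.

\bibitem[van der Vaart(1998)]{vaart1998}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B} 76, 217--242.

\end{thebibliography}

\section*{Supplementary Material}

\subsection*{A. Proof of Lemma \ref{lem}}

We use the standard envelope argument. By the definition of $M$, the function
\[
t\mapsto M\big[\FF\{f^*(\bt)+tv\}\big]-Pm\{\bZ,f^*(\bt)+tv\}
\]
is nonnegative and vanishes at $t=0$. Its derivative there is zero, which is \eqref{eq:env}. Now differentiate \eqref{eq:env} at $\bt_0$. Since $\partial M(\bt_0)=0$, only continuity of $\nabla\FF$ is needed, and \eqref{eq:M} gives $P\nabla^2m(\bZ,f_0)[\df,v]=-\bI_0\nabla\FF(f_0)[v]$. Multiply by $-\bI_0^{-1}$. \qed

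\subsection*{B. Proof of Theorem \ref{thm}}

By Condition~\ref{c5}, $\delta_n=o_p(n^{-1/4})$, and $\|\bt-\bt_0\|=O_p(h_{in})$ on $\mathcal T_i$. All points used below therefore lie in the relevant neighborhoods with probability tending to one.

\emph{Step 1: the action of $T_n$.} Call a random function $g_n$ \emph{smooth} if its third and fourth derivatives are uniformly $O_p(1)$ near $\bt_0$. For such a function, Taylor's formula and the symmetry of the differences give
\begin{gather*}
D_{h_{1n}}g_n(\hbt)=\partial g_n(\hbt)+O_p(h_{1n}^2),\qquad
D^2_{h_{2n}}g_n(\hbt)=\partial^2g_n(\hbt)+O_p(h_{2n}^2),\\
\partial g_n(\hbt)-\partial^2g_n(\hbt)(\hbt-\bt_0)=\partial g_n(\bt_0)+O_p(\delta_n^2).
\end{gather*}
Since $h_{1n}^2+h_{2n}^2\delta_n+\delta_n^2=o_p(n^{-1/2})$,
\begin{equation}\label{eq:smooth}
T_ng_n=\partial g_n(\bt_0)+o_p(n^{-1/2}),\qquad D^2_{h_{2n}}g_n(\hbt)=\partial^2g_n(\bt_0)+o_p(1).
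\end{equation}
If $W_n$ is flat, then \eqref{eq:D2} gives $D^2_{h_{2n}}W_n(\hbt)=o_p(n^{-1/2}/h_{2n})$. Both $\delta_n$ and $n^{-1/2}$ are $O_p(h_{2n})$, so
\begin{equation}\label{eq:flat}
T_nW_n=o_p(n^{-1/2}),\qquad D^2_{h_{2n}}W_n(\hbt)=o_p(1).
\end{equation}

\emph{Step 2: splitting the profile objective.} Let $\bS_n=(\Pn-P)\nabla m(\bZ,f_0)[\df]$. We show that $A_n=g_n+W_n-R_n$, where $g_n$ is smooth, $W_n$ is flat, and
\begin{equation}\label{eq:split}
\partial g_n(\bt_0)=\bS_n=O_p(n^{-1/2}),\qquad \partial^2g_n(\bt_0)=-\bI_0+o_p(1).
\end{equation}

Under Condition~\ref{c6}(b), take $g_n(\bt)=\Pn m\{\bZ,f^*(\bt)\}$ and $W_n=E_n$. Markov's inequality for the envelope shows that $g_n$ is smooth. Chebyshev's inequality and \eqref{eq:M} give \eqref{eq:split}.

Under Condition~\ref{c6}(a), linearity in the direction and $\df=-\bI_0\bh^*$ give
\begin{equation}\label{eq:equi}
\Gn\nabla m(\bZ,\bar f_n)[\df]=\sqrt n\bS_n+o_p(1),\qquad \Gn\nabla m(\bZ,\bar f_n)[w_n]=o_p(1)
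\end{equation}
whenever $\bar f_n,w_n\in\mathcal F$ satisfy $\|\bar f_n-f_0\|+\|w_n\|=o_p(1)$. Taking $\bar f_n=f_0$ and for $w_n$ the components of $a_n\df$, we see that $a_n\sqrt n\bS_n=o_p(1)$ for every sequence $a_n\to0$. This means that $\bS_n=O_p(n^{-1/2})$. Hence
\[
g_n(\bt)=M(\bt)+(\Pn-P)m(\bZ,f_0)+(\bt-\bt_0)^\top\bS_n
\]
is smooth and satisfies \eqref{eq:split}. Put $W_n=A_n+R_n-g_n$. For $\bt\in\mathcal T_i$, Condition~\ref{c3} allows us to write
\[
\hf(\bt)-f_0=(\bt-\bt_0)^\top\df+h_{in}w_n,\qquad \|w_n\|=O_p(h_{in}+\delta_n/h_{in})=o_p(1).
\]
The mean value theorem provides a point $\bar f_n$ between $f_0$ and $\hf(\bt)$ such that
\begin{align*}
\sqrt n\,W_n(\bt)&=\Gn\big[m\{\bZ,\hf(\bt)\}-m(\bZ,f_0)\big]-(\bt-\bt_0)^\top\sqrt n\bS_n\\
&=(\bt-\bt_0)^\top\big\{\Gn\nabla m(\bZ,\bar f_n)[\df]-\sqrt n\bS_n\big\}+h_{in}\Gn\nabla m(\bZ,\bar f_n)[w_n].
\end{align*}
This is $o_p(h_{in})$ by \eqref{eq:equi}, so $W_n$ is flat.

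\emph{Step 3: conclusion.} For $\bt\in\mathcal T_2$, the segment from $f^*(\bt)$ to $\hf(\bt)$ has length at most $\delta_n$ and lies within $O_p(h_{2n})$ of $f_0$. Condition~\ref{c2} gives $\|P\nabla m(\bZ,f)\|\le C\|f-f_0\|$, so $R_n(\bt)=O_p(h_{2n}\delta_n)=o_p(h_{2n}^2)$. Thus $D^2_{h_{2n}}R_n(\hbt)=o_p(1)$. Applying \eqref{eq:smooth}--\eqref{eq:split} to $A_n=g_n+W_n-R_n$ and using \eqref{eq:key}, we obtain
\[
\hI=\bI_0+o_p(1),\qquad \hI(\tbt-\bt_0)=\bS_n-T_nR_n+o_p(n^{-1/2}).
\]
Since $\sqrt n\bS_n=O_p(1)$ and $\sqrt n\,\bI_0^{-1}\bS_n=-\Gn\nabla m(\bZ,f_0)[\bh^*]$, this proves \eqref{eq:main}. The equivalence follows because $\hI$ and $\hI^{-1}$ are $O_p(1)$. The last assertion follows from \eqref{eq:flat} applied to $R_n$. \qed

\subsection*{C. Proof of Corollary \ref{cor}}

Let $\bt\in\mathcal T_i$. Since $\FF\{\hf(\bt)\}=\FF\{f^*(\bt)\}$ and $\nabla\FF$ is Lipschitz, Taylor's formula gives $\nabla\FF\{f^*(\bt)\}[\epsilon_n(\bt)]=O_p(\delta_n^2)$. Also $\partial M(\bt)=O_p(h_{in})$ by \eqref{eq:M} and Condition~\ref{c3}. Therefore \eqref{eq:env} yields
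\[
\mathcal R_n(\bt)-R_n(\bt)=O_p(h_{in}\delta_n^2)=o_p(n^{-1/2}h_{in}).
\]
So $R_n$ is flat whenever $\mathcal R_n$ is, and Theorem~\ref{thm} gives \eqref{eq:goal}. Finally, $-\mathcal R_n(\bt)$ is the remainder in the first-order expansion of $Pm(\bZ,\cdot)$ at $f^*(\bt)$. Condition~\ref{c2} gives $|\mathcal R_n|\le C\delta_n^2/2$ on both grids, which proves the last assertion. \qed

\end{document}
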